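\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\title{Thomas' Positive Circuits Conjecture in the Presence of Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Thomas' rule says that a reaction system with several steady states contains a positive circuit. Soul\'e asked whether diffusion can produce differentiation without one. We show that it can: three species with only negative circuits and equal diffusion coefficients can have a stable nonconstant steady state on an interval. We also find all signed networks with degradation that admit such a state in some domain. The only networks that admit none are the cascades of single species and planar systems without positive circuits.
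\end{abstract}

\section{Introduction}
Delbr\"uck proposed to regard cell types as different steady states of one reaction system, and Thomas conjectured that several steady states require a positive circuit (\cite{Th}). Soul\'e proved this for nondegenerate zeros in every dimension (\cite{S1}). Katz studies degenerate zeros of planar systems through their stability (\cite{Ka}).

In a tissue the species also diffuse, and differentiation appears as a stable steady state that varies in space. The standard theory attributes such patterns to local self-enhancement (\cite{Tu,MG}), and a stationary Turing instability does require a positive circuit (\cite{Di}). That result concerns only the linearization at a constant state. Soul\'e asked whether diffusion can lead to differentiation when there is no positive circuit at all (\cite[Section 6]{S2}). A version of the rule holds for discrete networks of signalling cells (\cite{CS}), but we know of no earlier answer for reaction--diffusion equations.

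We answer the question for systems whose Jacobian has fixed signs and a negative diagonal. For any prescribed positive diffusion coefficients we prove the following.
\begin{enumerate}
\item A network admits a stable pattern in some domain if and only if it has a positive circuit or a strongly connected component with at least three species (Theorem \ref{t:all}). So the rule survives diffusion exactly in the planar case and its cascades.
\item The failure needs no special geometry. It occurs on an interval for three species whose Jacobian is a stable matrix at every point (Corollary \ref{c:three}).
\item On an interval, a strongly connected network admits a stable pattern if and only if it has a \emph{negative} circuit, apart from one explicit family of ring-like networks (Theorem \ref{t:interval}).
\end{enumerate}
The necessity of a negative circuit in convex domains is due to Kishimoto and Weinberger (\cite{KW}), so the third result is a converse to their theorem. Patterns with equal diffusion coefficients were observed numerically for autocatalytic kinetics in \cite{Va}. Chambers joined by thin channels, which we use in Section \ref{s:domains}, are the classical way to obtain patterns from bistable kinetics (\cite{Ma,MM,HV,Mo}). Our examples without positive circuits have only one constant steady state.

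\section{What are Networks?}
A \emph{network} on the species $1,\dots,n$ is a matrix of signs $\sigma_{ij}\in\{-1,0,1\}$ with $\sigma_{ii}=-1$. The diagonal represents degradation. If $i\ne j$ and $\sigma_{ij}\neq0$, there is an edge $j\to i$ of sign $\sigma_{ij}$. A \emph{circuit} is a closed directed path through at least two distinct species, none repeated. Its sign is the product of the signs of its edges. Circuits of one element are all negative and are not counted.

A \emph{kinetics} of the network is a smooth map $F=(f_1,\dots,f_n)$ of $\mathbb R^n$ with
\[
\sgn \frac{\partial f_i}{\partial u_j}(u)=\sigma_{ij}\qquad\text{for all } u,\ i,\ j .
\]
In a \emph{weak kinetics} each of these derivatives is also allowed to vanish. We write $F'$ for the Jacobian matrix. Replacing some $u_i$ by $-u_i$ changes the signs of edges but not those of circuits, and we use such changes freely.

A \emph{component} is a strongly connected component. It is a \emph{ring} if its edges form a single circuit $1\to2\to\dots\to m\to1$. It is a \emph{ring with shortcuts} if it consists of a ring and zero or more further edges $i\to i+2$ (mod $m$). A network is a \emph{planar cascade} if it has no positive circuit and each component has at most two species.

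\section{Problem Description}
A \emph{domain} is a bounded connected open set $\Omega\subset\mathbb R^N$ with Lipschitz boundary. Fix $D=\operatorname{diag}(d_1,\dots,d_n)$ with all $d_i>0$, and consider
\begin{equation}\label{e:rd}
\partial_t u=D\bigl(\Delta u+F(u)\bigr)\ \text{ in }\Omega,\qquad \partial_\nu u=0\ \text{ on }\partial\Omega .
\end{equation}
The factor $D$ in front of $F$ changes no signs. Circuits always refer to $F$. (If exchange between neighbouring points were counted as a positive circuit, every diffusive system would have one.)

A \emph{pattern} is a bounded nonconstant steady state. A steady state $w$ is \emph{stable} if all Neumann eigenvalues of $D(\Delta+F'(w))$ have negative real part. By the principle of linearized stability it then attracts nearby solutions exponentially. A network \emph{admits} a stable pattern on $\Omega$ if one of its kinetics has one. Multiplying $F$ by a positive constant amounts to dilating $\Omega$, so the size of the domain plays no role.

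\begin{lemma}\label{l:ext}
If a weak kinetics on a subset of the species has a stable pattern on $\Omega$, then the whole network admits a stable pattern on $\Omega$.
\end{lemma}

\begin{proof}
For the remaining species put $f_i=-u_i$ and $w_i=0$. Then add $\epsilon\sum_j\sigma_{ij}\arctan u_j$ to every $f_i$. This gives a kinetics for each $\epsilon>0$. Steady states solve $u=(1-\Delta)^{-1}(u+F(u))$, and $(1-\Delta)^{-1}$ is compact on $L^\infty$. Since $0$ is not an eigenvalue, the Implicit Function Theorem continues the pattern to small $\epsilon$. The linearization changes by a small bounded operator, so it remains stable.
\end{proof}

All kinetics constructed below have the form
\begin{equation}\label{e:form}
f_i(u)=-\mu_iu_i+\sum_j\phi_{ij}(u_j),\qquad \mu_i>0,
\end{equation}
with bounded monotone functions $\phi_{ij}$. Their solutions are bounded, and after a translation of the variables the positive orthant is invariant.

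\section{Preliminary Study}
We first treat networks that have no stable patterns. The Lyapunov function in the next proof is of the type used for predator--prey systems in \cite{Ha}.

\begin{theorem}\label{t:cascade}
For every kinetics of a planar cascade and every domain, all bounded solutions of \eqref{e:rd} converge in $L^2$ to one and the same constant. In particular there are no patterns.
\end{theorem}

\begin{proof}
Take two bounded solutions, with values in $[-r,r]^n$. Subtract from each $f_i$ a smooth nondecreasing function of $u_i$ that vanishes on $[-r,r]$ and is so steep outside that $F$ points into a larger cube. This changes neither the signs nor the two solutions. Now $F$ has a zero by Brouwer's theorem, and we move it to the origin.

We show that each of the two solutions tends to $0$, by induction along the components. Suppose the species upstream of a component tend to $0$ in $L^2$. Let the component consist of two species $x,y$, with diffusion coefficients $d_1,d_2$. Let $f,g$ be their kinetics with the upstream species set to $0$. We may assume $f_y>0>g_x$. Put
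\[
V=-\frac1{d_1}\int_0^x g(s,0)\,ds+\frac1{d_2}\int_0^y f(0,s)\,ds .
\]
On bounded sets $V$ is comparable to $x^2+y^2$. As $t\to\infty$,
\begin{align*}
\frac d{dt}\int V={}&\int g_x(x,0)|\nabla x|^2-\int f_y(0,y)|\nabla y|^2-\int g(x,0)\bigl[f(x,y)-f(0,y)\bigr]\\
&+\int f(0,y)\bigl[g(x,y)-g(x,0)\bigr]+o(1).
\end{align*}
Since $f_x<0$ and $g_y<0$, the right side is at most $-c\int V+o(1)$ with $c>0$. Hence $\int V\to0$. For a single species use $V=x^2$.
\end{proof}

The next two lemmas adapt the nodal argument of \cite{LP} and the argument of \cite{KW}.

\begin{lemma}\label{l:ring}
A negative ring has no pattern on an interval.
\end{lemma}

\begin{proof}
Let $w$ be a pattern. The functions $v_i=w_i'$ vanish at the ends and satisfy $-v_i''+c_iv_i=a_iv_{i-1}$, where $c_i>0$ and $\sgn a_i=\sigma_{i,i-1}$. If some $v_i$ had infinitely many zeros, it would vanish to infinite order at a point. So would $v_{i-1},v_{i-2},\dots$, which gives $v\equiv0$. Thus each $v_i$ has a finite, nonempty, alternating word of signs.

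At an extremum of $v_i$ between consecutive zeros, $a_iv_{i-1}$ has the sign of $v_i$. So the word of $v_i$ is a subsequence of the word of $\sigma_{i,i-1}v_{i-1}$. Going round the ring, the word of $v_1$ is a subsequence of its own negative, which is impossible.
\end{proof}

\begin{lemma}\label{l:coop}
A strongly connected network without negative circuits has no stable pattern on an interval.
\end{lemma}

\begin{proof}
After changes of sign all edges are positive. Let $w$ be a pattern and $A=F'(w)$. The adjoint Neumann problem $Z''+A^TZ=\lambda D^{-1}Z$ is cooperative and irreducible, so it has a real eigenvalue $\lambda$ with $Z>0$. The vector $V=(|w_i'|)$ vanishes at the ends and satisfies $V''+AV\ge0$ as a distribution. Pairing with $Z$ gives $\lambda\int D^{-1}Z\cdot V\ge0$. Hence $\lambda\ge0$.
\end{proof}

We now isolate the part of a network that will carry a pattern. A \emph{fork} consists of a path from species $1$ to a species $v$ (the \emph{trunk}), two paths from $v$ to species $\alpha$ and $\beta$ (the \emph{branches}), and two distinct edges $\alpha\to1$ and $\beta\to1$. The three paths share only $v$, and paths of length zero are allowed. All their edges are positive, and $\alpha\to1$ is negative. Let $n_\alpha,n_\beta$ be the lengths of the branches.

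\begin{lemma}\label{l:fork}
Let a component contain a negative circuit. Assume that it also contains a positive circuit, or that it is not a ring with shortcuts. Then, after renumbering and changes of sign, it contains a fork of one of these types:
\begin{enumerate}
\item $\beta\to1$ is positive.
\item $\beta\to1$ is negative, $n_\alpha\ge1$ and $n_\beta\ge1$.
\item $\beta\to1$ is negative, $n_\alpha\ge2$ and $n_\beta=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
An \emph{ear} of a circuit $C$ is a path or circuit that starts and ends on $C$ and has no other species and no edge on $C$. Call its start $v$ and its end $1$. The arc of $C$ from $1$ to $v$ is a trunk. The rest of $C$ and the ear give two branches with their closing edges. Without the closing edges this is a tree, so its edges can be made positive.

Suppose there is a positive circuit. Any two circuits of a component are linked by a chain of circuits in which consecutive ones meet. Hence some positive circuit $C$ meets a negative circuit $C'$. Make the edges of $C$ positive. Then $C'$ splits into edges of $C$ and ears, and one of the ears is negative. This gives type 1.

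Otherwise let $C$ be a longest circuit. If it misses a species of the component, it has an ear with an inner species. By maximality the branch along $C$ is at least as long as the branch along the ear, which gives type 2. If $C$ contains every species, then by assumption some edge skips at least two species of $C$. This gives type 3.
\end{proof}

\section{Patterns on an Interval}
Let $I=[-L,0]$. A \emph{lap} of a function $x$ on $I$ is a maximal open interval on which $x'\ne0$. We consider smooth functions with $x'=0$ at both ends and $x''\ne0$ at every critical point, including the ends. Such a function is a \emph{ramp} if it has one lap, which is increasing. It is a \emph{valley} if it has two laps, first a decreasing and then an increasing one.

For $\mu>0$ let $R_\mu h$ be the solution of $-x''+\mu x=h$ with Neumann conditions. Its derivative solves the Dirichlet problem with right side $h'$. Define $R_0h$, up to a constant, by
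\[
(R_0h)'(s)=\int_s^0(h-\bar h),
\]
where $\bar h$ is the mean of $h$. For $x=R_\mu h$ we have $x'(s)=\int_s^0(h-\mu x)$. Also $|x'|\le2\|h\|_1$, and $\mu x$ has mean $\bar h$. Therefore
\begin{equation}\label{e:cont}
(R_\mu \tilde h)'\to(R_0h)'\ \text{ uniformly, as }\mu\to0\text{ and }\tilde h\to h\text{ in }L^1 .
\end{equation}

We call $x$ a \emph{response} to $y$ if $x=R_\mu\phi(y)$ for some $\mu>0$ and some smooth bounded nondecreasing $\phi$, and moreover $\phi'(y)\,y'x'\ge0$. The last condition says that $x$ is sensitive to $y$ only where the two move in the same direction.

\begin{lemma}\label{l:resp}
\begin{enumerate}
\item[(a)] If $h$ is smooth, nondecreasing and nonconstant, then $R_\mu h$ is a ramp. A ramp, or a valley $y$ with $y(-L)<y(0)$, has a ramp as a response.
\item[(b)] Let $-L<p<q<0$. Let $h$ be smooth, nonincreasing on $[-L,p]$, constant on $[p,q]$ and nondecreasing on $[q,0]$. If $x=R_\mu h$ satisfies
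\begin{equation}\label{e:pq}
x'(p)<0<x'(q),
\end{equation}
then $x$ is a valley with its minimum in $(p,q)$, and $h'x'\ge0$. If $h'<0$ just left of $p$ and $h'>0$ just right of $q$, then \eqref{e:pq} holds for large $\mu$.
\item[(c)] Every valley $y$ has valley responses arbitrarily close to $y$ in the uniform norm.
\item[(d)] Let $y$ be a valley and $\phi$ a nondecreasing step function whose lowest jump is at $\theta$. Assume that $\{y\le\theta\}=[p,q]$ with $-L<p<q<0$, and that $x=R_0\phi(y)$ satisfies \eqref{e:pq}. Let $\epsilon>0$. Then every valley uniformly close enough to $y$ has a valley response $\tilde x$ with $|\tilde x'-x'|<\epsilon$, whose minimum lies within $\epsilon$ of $[p,q]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply the maximum principle and Hopf's lemma to $(R_\mu h)'$. For the second claim take $\phi$ constant below $y(-L)$ and increasing above it.

(b) The same two principles give $x'<0$ on $(-L,p]$, $x'>0$ on $[q,0)$, and $x''\ne0$ at the ends. On $[p,q]$ we have $x'''=\mu x'$, so $x'$ has exactly one zero there, and it is simple.

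The Dirichlet Green function at $(p,t)$ is at most $e^{-\sqrt\mu|p-t|}/(2\sqrt\mu)$. As $\mu\to\infty$ it is asymptotic to this bound, uniformly for $t$ near $p$. So in $x'(p)$ the negative contribution from just left of $p$ outweighs the contribution of $[q,0]$. The argument at $q$ is the same.

(c) Take $\phi$ constant up to a level slightly above $\min y$, with $\phi'>0$ above that level, and close to the identity on the range of $y$. Apply (b) to $\mu R_\mu\phi(y)$, which tends uniformly to $\phi(y)$ as $\mu\to\infty$.

(d) Smooth each jump of $\phi$ over a short range of levels above it, and call the result $\tilde\phi$. The level sets of $y$ are finite. So for a valley $\tilde y$ near $y$, the function $\tilde\phi(\tilde y)$ is near $\phi(y)$ in $L^1$, and the interval $\{\tilde y\le\theta\}$ is near $[p,q]$. Take $\mu$ small and use \eqref{e:cont} and (b).
\end{proof}

For a single jump of height one, the function $x$ in (d) is given by
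\begin{equation}\label{e:step}
x'(s)=\frac{q-p}{L}\,|s|-\bigl|[s,0]\cap[p,q]\bigr| ,
\end{equation}
so \eqref{e:pq} holds automatically.

For a species $i\ne1$ of a fork, let $\pi(i)$ be its predecessor in the fork.

\begin{lemma}\label{l:scheme}
For each fork of Lemma \ref{l:fork} there are $L>0$ and ramps or valleys $w_i$ with $w_i(-L)\ne w_i(0)$, such that:
\begin{enumerate}
\item[(i)] For $i\neq1$, $w_i=R_{\mu_i}\phi_i(w_{\pi(i)})$ is a response to $w_{\pi(i)}$.
\item[(ii)] $w_1=R_{\mu_1}(g_\alpha+g_\beta)$ with smooth $g_\alpha,g_\beta$. For $j=\alpha,\beta$, the function $g_j'$ is supported in a compact interval $T_j$ on which $w_j'\ne0$, and
\[
w_j^{-1}(w_j(T_j))=T_j,\qquad \sigma_{1j}\,g_j'w_j'\ge0,\qquad g_j'w_1'\ge0 .
\]
\item[(iii)] In type 1, all $w_i$ are ramps and $g_\alpha=0$. In types 2 and 3, $w_1$ is a valley and $w_\alpha$ is a ramp; $w_1'<0$ on $T_\alpha$; and $w_\beta'<0<w_1'$ on $T_\beta$.
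\end{enumerate}
\end{lemma}

\begin{proof}
Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,-2]$, $\chi'>0$ on $(-2,-1)$ and $\chi=1$ on $[-1,\infty)$.

\paragraph{Case 1}
Take $L=3$, $\mu_1=1$, $g_\alpha=0$, $g_\beta=\chi$ and $T_\alpha=T_\beta=[-2,-1]$. Use Lemma \ref{l:resp}(a) for every species.

\paragraph{Case 2}
We give $w_1$ a long plateau on the left and a short but higher peak on the right. A high threshold then detects only the peak, while a low threshold is dominated by the plateau.

Let $g_\beta=\chi$ and $T_\beta=[-2,-1]$. The bounded solution of $-Y''+Y=\chi$ on $(-\infty,0]$ with $Y'(0)=0$ is positive and has $Y'>0$ for $s<0$. Choose numbers $Y(-1)<\theta<H<Y(0)$. Put
\[
g_\alpha(s)=H\bigl(1-\chi(s+\ell)\bigr),\qquad T_\alpha=[-\ell-2,-\ell-1].
\]
Let $y$ be the corresponding solution on the half-line with source $g_\alpha+g_\beta$. It has $y(-\infty)=H$. As $\ell\to\infty$, $y\to Y$ locally in $C^1$, and $y'(-\ell-1)$ has a negative limit. Fix $\ell$ so large that
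\[
y'(-\ell-1)<0<y'(-2),\qquad y(-1)<\theta<H<y(0).
\]
Put $w_1=R_1(g_\alpha+g_\beta)$. Then $\|w_1-y\|_{C^1(I)}\to0$ as $L\to\infty$. For large $L$, Lemma \ref{l:resp}(b) shows that $w_1$ is a valley whose minimum lies between $T_\alpha$ and $T_\beta$, and $\theta<w_1(-L)<w_1(0)$. The set $\{w_1\le\theta\}$ is an interval $[p,q]$. As $L\to\infty$, $p$ has a finite limit below $-2$ and $q$ has a limit in $(-1,0)$. The function \eqref{e:step} therefore satisfies
\[
x(0)-x(-1)=\frac{q-p}{2L}-\frac{(1+q)^2}{2}<0
\]
for large $L$. Fix such an $L$.

By Lemma \ref{l:resp}(c), choose valleys close to $w_1$ along the trunk. Since $w_v(-L)<w_v(0)$, part (a) gives ramps along the branch to $\alpha$. Along the branch to $\beta$ use (d) once and then (c). This gives valleys with $w_i(0)<w_i(-1)$. Such a valley has negative derivative on $(-L,-1]$, and the values it takes there occur nowhere else. This proves (ii) and (iii).

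\paragraph{Case 3}
Here $\beta=v\ne1$. Let $L=12$, $T_\alpha=[-11,-10]$, $T_\beta=[-9,-8]$ and
\[
g_\alpha(s)=2\mu_1\bigl(1-\chi(s+9)\bigr),\qquad g_\beta(s)=\mu_1\chi(s+7).
\]
For large $\mu_1$, Lemma \ref{l:resp}(b) shows that $w_1$ is a valley with its minimum in $(-10,-9)$. Its end values are near $2$ and $1$. Put $\theta=w_1(-7)$, so that $\{w_1\le\theta\}=[p,-7]$ with $p<-9$. Choose $\theta'$ strictly between $w_1(0)$ and $w_1(-12)$.

Let $\phi$ equal $-1$ below $\theta$, $0$ between $\theta$ and $\theta'$, and $k$ above $\theta'$. For small $e>0$ we can choose $k>0$ so that $\phi(w_1)$ has mean $-e$. Then $x=R_0\phi(w_1)$ has
\[
x'(s)=e|s|-\bigl|[s,0]\cap[p,-7]\bigr|\qquad (s\ge p).
\]
For small $e$ it satisfies \eqref{e:pq}, and $x(0)-x(-8)=32e-\frac12<0$.

Use (c) along the trunk, and (d) at its last edge. We get a valley $w_v$ with $w_v(0)<w_v(-8)$, which gives the conditions on $T_\beta$ as in Case 2. Its minimum lies to the left of $-6$.

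Now apply (d) to $w_v$ itself, with a single jump slightly above $\min w_v$. The new interval $[p,q]$ has $q<-6$, and \eqref{e:step} gives
\[
x(0)-x(-12)=(q-p)\Bigl(-6-\frac{p+q}2\Bigr)>0 .
\]
So the first species after $v$ on the branch to $\alpha$ is a valley whose right end is the higher one. Since $n_\alpha\ge2$, part (a) gives ramps from the next species up to $\alpha$.
\end{proof}

\begin{remark}\label{r:read}
By (ii) we can write $g_j=\phi_{1j}(w_j)$, where $\phi_{1j}$ is $g_j\circ(w_j|_{T_j})^{-1}$ extended by constants. This function is smooth and $\sigma_{1j}\phi_{1j}'\ge0$. Hence $w$ is already a pattern of a weak kinetics. The same construction works when $w_j$ is replaced by any smooth function that is $C^1$-close to it.
\end{remark}

\section{Stability}
The pattern $w$ need not be stable. We stabilize it by adding small steep steps to the kinetics at the critical values of the $w_i$. In the linearization these steps act as point masses at the critical points. We first study the limit of infinite masses, which is a Dirichlet problem on the laps.

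\subsection{The Dirichlet Problem on the Laps}
Let $A(s)$ be the Jacobian along $w$ of the weak kinetics in Remark \ref{r:read}. Its entries are
\[
a_{ii}=-\mu_i,\qquad a_{i\pi(i)}=\phi_i'(w_{\pi(i)}),\qquad a_{1j}=g_j'/w_j'\quad(j=\alpha,\beta),
\]
and zero otherwise. By Lemma \ref{l:scheme},
\begin{equation}\label{e:coh}
w'''+Aw'=0,\qquad a_{ij}w_i'w_j'\ge0\quad(i\ne j).
\end{equation}
Laps of different species are regarded as distinct. For $j\ne i$, a lap $K'$ of $w_j$ \emph{drives} a lap $K$ of $w_i$ if $a_{ij}\not\equiv0$ on $K\cap K'$.

Every lap has a driver, since otherwise $w_i'$ would vanish on it by the maximum principle. The driver is unique, and we call it $K^-$. Indeed, for $i\ne1$ it is the lap of $w_{\pi(i)}$ with the same direction, and for $i=1$ it is determined by Lemma \ref{l:scheme}(iii). Following the drivers from any lap leads to a lap of $w_1$. In types 2 and 3, each lap of $w_1$ leads to the other. So the map $K\mapsto K^-$ has exactly one cycle, and this cycle contains the increasing lap of $w_1$.

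Let $\mathcal P$ be the finite set of pairs $(i,p)$ with $w_i'(p)=0$. For a vector function $W$ on $I$ define
\[
(\gamma W)_{(i,p)}=W_i(p),\qquad (JW)_{(i,p)}=W_i'(p-)-W_i'(p+)\qquad ((i,p)\in\mathcal P),
\]
where $W'=0$ outside $I$. An equation holds \emph{on the laps} if its $i$-th row holds on each lap of $w_i$.

\begin{lemma}\label{l:cut}
\begin{enumerate}
\item[(a)] There is a real $Z\in H^1$ with $\gamma Z=0$ and $Z''+A^TZ=0$ on the laps, such that $Z_iw_i'\ge0$ for all $i$ and $Z_1'(0)<0$.
\item[(b)] Let $0\ne W\in H^1$ satisfy $\gamma W=0$ and $W''+AW=\lambda D^{-1}W$ on the laps, with $\re\lambda\ge0$. Then $\lambda=0$ and $W$ is a multiple of $w'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K$ be a lap of $w_i$ whose driver is a lap of $w_j$. Let $G_K$ be the Dirichlet inverse of $-\partial^2+\mu_i$ on $K$. Put $b_K=|a_{ij}|$ on $K\cap K^-$ and $\omega_K=|w_i'|$ on $K$. All functions are extended by zero. By \eqref{e:coh}, $\omega_K=G_K(b_K\omega_{K^-})$.

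(a) Fix a lap $K_0$ on the cycle. Composing the operators $G_Kb_K$ round the cycle gives a compact positive operator $\mathcal T$ on $L^2(K_0)$ that fixes $\omega_{K_0}$. By the Krein--Rutman theorem, the spectral radius of $\mathcal T^*$ is an eigenvalue with an eigenfunction $\zeta_{K_0}\ge0$. Pairing with $\omega_{K_0}>0$ shows that this eigenvalue is $1$. So the formulas
\[
Z_K=G_K\zeta_K,\qquad \zeta_{K^-}=b_KZ_K
\]
consistently define nonzero nonnegative functions round the cycle. Each $Z_K$ is positive on $K$ and has nonzero derivative at its ends. Put $Z_K=0$ off the cycle, and $Z_i=\sgn(w_i')Z_K$ on $K$. This $Z$ has the stated properties.

(b) Put $W_K=\sgn(w_i')W_i$ on $K$. Let $P_\tau>0$ be the Dirichlet heat kernel of $\partial^2-\mu_i$ on $K$. By \eqref{e:coh},
\begin{equation}\label{e:heat}
W_K(s)=\int_0^\infty\!\!\int_K e^{-\lambda\tau/d_i}P_\tau(s,t)\,b_K(t)W_{K^-}(t)\,dt\,d\tau .
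\end{equation}
Hence $|W_K|\le G_K(b_K|W_{K^-}|)$. On the cycle this gives
\[
\int\zeta_K|W_K|\le\int\zeta_{K^-}|W_{K^-}| .
\]
Going round the cycle, all these inequalities are equalities. So for $K$ on the cycle, the estimate of \eqref{e:heat} is an equality at some $s\in K$.

If $b_KW_{K^-}\equiv0$, then $W_K=0$. Since every chain of drivers reaches $K$, this would give $W=0$. So $b_KW_{K^-}\not\equiv0$, and equality forces $\lambda=0$ and a constant argument of $b_KW_{K^-}$. In particular $\int Z_Kb_KW_{K^-}\ne0$. Thus a fixed linear functional is nonzero on every nonzero solution with $\lambda=0$. These solutions therefore form a line, and this line contains $w'$.
\end{proof}

\subsection{Point Masses}
Only the eigenvalue $0$ remains to be moved. For this we use the negative edge $\alpha\to1$ at the right end. Let $E$ be the $\mathcal P\times\mathcal P$ matrix whose only nonzero entry is a $1$ in row $(1,0)$ and column $(\alpha,0)$. Put $M=\mathrm{Id}+\kappa E$, so that $M^{-1}=\mathrm{Id}-\kappa E$. Both $Z_1'(0)$ and $w_\alpha''(0)$ are negative. We can therefore fix $\kappa>0$ so large that
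\begin{equation}\label{e:kappa}
JZ\cdot M^{-1}J(w')=JZ\cdot J(w')-\kappa\,Z_1'(0)\,w_\alpha''(0)<0 .
\end{equation}

\begin{lemma}\label{l:mass}
For small $\delta>0$ there is no nonzero $W\in H^1$ and no $\lambda$ with $\re\lambda\ge0$ such that
\begin{equation}\label{e:mass}
\int_I\bigl(W'\cdot\overline{V'}-AW\cdot\overline V+\lambda D^{-1}W\cdot\overline V\bigr)+\delta^{-1}M\gamma W\cdot\overline{\gamma V}=0\qquad\text{for all }V\in H^1 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose there are solutions with $\|W\|_2=1$ along a sequence $\delta\to0$. Take $V_\alpha=(1+\kappa^2)W_\alpha$ and $V_i=W_i$ for $i\neq\alpha$. Then $\re(M\gamma W\cdot\overline{\gamma V})\ge\frac34|\gamma W|^2$. The real part of \eqref{e:mass} gives
\[
\|W'\|_2^2+\delta^{-1}|\gamma W|^2+\re\lambda\le C,
\]
and the imaginary part then bounds $\lambda$.

Along a subsequence, $\lambda$ converges and $W$ converges uniformly and weakly in $H^1$. Since $W''+AW=\lambda D^{-1}W$ on the laps, each $W_i$ converges in $C^2$ on each closed lap of $w_i$. The limit satisfies the hypotheses of Lemma \ref{l:cut}(b). After division by a constant we thus have $W\to w'$.

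Integration by parts in \eqref{e:mass} gives $JW+\delta^{-1}M\gamma W=0$. Now take $V=Z$ and move both derivatives onto $Z$. This gives
\[
\lambda\int D^{-1}W\cdot Z=-JZ\cdot\gamma W=\delta\,JZ\cdot M^{-1}JW .
\]
The integral tends to $\int D^{-1}w'\cdot Z>0$. By \eqref{e:kappa}, $\lambda/\delta$ has a negative limit. This contradicts $\re\lambda\ge0$.
\end{proof}

\subsection{Smooth Kinetics}
It remains to produce the point masses from a kinetics that does not depend on $s$.

\begin{lemma}\label{l:real}
Each fork of Lemma \ref{l:fork} has a weak kinetics with a stable pattern on $I$.
\end{lemma}

\begin{proof}
Fix $\delta$ as in Lemma \ref{l:mass}, and write the last term of \eqref{e:mass} as $\sum B_{ijp}W_j(p)\overline{V_i(p)}$. The numbers $B_{ijp}$ are nonnegative. They vanish unless $(j,p)\in\mathcal P$ and $\sigma_{ij}=-1$.

Let $\Psi$ be smooth and nondecreasing, with $\Psi'$ compactly supported and $\Psi'(0)>0$. For $(j,p)\in\mathcal P$ put
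\[
k_{jp}=\int\Psi'\bigl(\tfrac12w_j''(p)t^2\bigr)\,dt>0 .
\]
The integral is over $\mathbb R$ if $p$ is interior and over $[0,\infty)$ if $p$ is an end.

For a small continuous vector function $h$, define $u=U(h)$ successively by
\[
u_1=R_{\mu_1}(g_\alpha+g_\beta+h_1),\qquad u_i=R_{\mu_i}\bigl(\phi_i(u_{\pi(i)})+h_i\bigr).
\]
The map $U$ is continuous from $C^0$ to $C^2$, and $U(0)=w$. For $(j,p)\in\mathcal P$, the function $u_j$ has exactly one critical point near $p$. Its critical value $c_{jp}(h)$ depends continuously on $h$. For $\eta>0$ put
\[
\psi_i(\xi;h)=-\eta\sum_{(j,p)\in\mathcal P}\frac{B_{ijp}}{k_{jp}}\,\Psi\Bigl(\frac{\xi_j-c_{jp}(h)}{\eta^2}\Bigr).
\]
The map $h\mapsto\psi(U(h);h)$ is continuous and compact on a small ball of $C^0$, and its values have norm at most $C\eta$. For small $\eta$, Schauder's theorem gives a fixed point $h^\eta$. The function $u^\eta=U(h^\eta)$ is smooth by bootstrapping, and $u^\eta\to w$ in $C^2$ as $\eta\to0$.

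By Remark \ref{r:read} we can write $g_j=\phi_{1j}^\eta(u_j^\eta)$. Then $u^\eta$ is a pattern of the weak kinetics $F_\eta$ given by
\begin{align*}
f_1(\xi)&=-\mu_1\xi_1+\phi^\eta_{1\alpha}(\xi_\alpha)+\phi^\eta_{1\beta}(\xi_\beta)+\psi_1(\xi;h^\eta),\\
f_i(\xi)&=-\mu_i\xi_i+\phi_i(\xi_{\pi(i)})+\psi_i(\xi;h^\eta)\qquad(i\ne1).
\end{align*}
Up to a uniform error $o(1)$, the entries of $F_\eta'(u^\eta)$ are
\[
a_{ij}-\sum_pB_{ijp}\,\rho_{jp},\qquad \rho_{jp}(s)=\frac1{k_{jp}\,\eta}\Psi'\Bigl(\frac{u_j^\eta(s)-c_{jp}(h^\eta)}{\eta^2}\Bigr)\ge0 .
\]

We claim that $\rho_{jp}$ tends weakly to the unit mass at $p$. Near $p$ it is supported within $O(\eta)$ of the critical point $p^\eta$ of $u_j^\eta$. The substitution $s=p^\eta+\eta t$ shows that its mass there tends to $1$. The critical values of $w_j$ are distinct, so $w_j'\neq0$ at any other point where $w_j=w_j(p)$. Near such a point the support has length $O(\eta^2)$ and the mass is $O(\eta)$. This proves the claim.

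Suppose that along a sequence $\eta\to0$ the linearization has an eigenvalue with $\re\lambda\ge0$, with an eigenfunction $\|W\|_2=1$. The coefficients are bounded in $L^1$, so testing with $W$ gives
\[
\|W'\|_2^2+|\lambda|\le C\|W\|_\infty^2\le C'\bigl(1+\|W'\|_2\bigr).
\]
Along a subsequence, $\lambda$ converges and $W$ converges uniformly and weakly in $H^1$. The limit solves \eqref{e:mass}, contrary to Lemma \ref{l:mass}. So $u^\eta$ is stable for small $\eta$.
\end{proof}

Collecting the lemmas, we obtain the result for intervals.

\begin{theorem}\label{t:interval}
Fix an interval and any positive diffusion coefficients.
\begin{enumerate}
\item Let some component of a network contain a negative circuit. If this component also contains a positive circuit, or is not a ring with shortcuts, then the network admits a stable pattern.
\item If every component is a ring or has no negative circuit, then the network admits no stable pattern.
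\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 follows from Lemmas \ref{l:fork}, \ref{l:real} and \ref{l:ext}. For part 2, let $w$ be a stable pattern. Choose a component on which $w$ is nonconstant while all upstream species are constant. The linearization is block triangular, so $w$ restricts to a stable pattern of a kinetics of this component. This contradicts Lemma \ref{l:ring} or Lemma \ref{l:coop}.
\end{proof}

\begin{remark}\label{r:cyl}
A pattern $w$ on $I$ is also a pattern on any cylinder $I\times\Omega'$. Its eigenvalues there are those of the operators $D(\partial^2+F'(w)-\nu)$, where $\nu\ge0$ runs over the Neumann eigenvalues of $-\Delta$ on $\Omega'$. If the $d_i$ are equal, $\nu$ only shifts the spectrum to the left, so stability holds on every cylinder. For general $d_i$ it holds once $\Omega'$ is so small that every nonzero $\nu$ exceeds $\max\|F'(w)\|$.
\end{remark}

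\begin{corollary}\label{c:three}
Let $\Omega$ be an interval with arbitrary $d_i$, or a rectangular box of any dimension with equal $d_i$. There is a kinetics of three species whose Jacobian has everywhere the signs
\[
\begin{pmatrix}-&-&-\\ +&-&0\\ +&0&-\end{pmatrix},
\]
and hence no positive circuit, for which \eqref{e:rd} has two stable patterns and a stable constant state.
\end{corollary}

\begin{proof}
This network is a fork of type 2. Theorem \ref{t:interval} and Remark \ref{r:cyl} give a stable pattern. Its end values differ, so its mirror image is a second one. By \eqref{e:form} and Brouwer's theorem, $F$ has a zero. Every matrix with the displayed signs is stable (\cite{QR}), because it is diagonally similar to a negative diagonal matrix plus a skew one. This applies to $D(F'-\nu)$ for all $\nu\ge0$, so the constant state is stable.
\end{proof}

\section{General Domains}\label{s:domains}
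A negative ring has no pattern on an interval. We now show that in higher dimension it can have one, as soon as it has three species.

Let $N\ge2$. Take five boxes with disjoint closures, the \emph{chambers} $o,p,a,b,c$, with volumes
\[
m_o=m_p=m_a=1,\qquad m_b=5,\qquad m_c=4 .
\]
Join the pairs $op$, $pa$, $ob$, $oc$ by disjoint \emph{channels}. Each channel is a box of length $1$ between the centres of two facing sides, and its cross-section is a cube of measure $\epsilon$. Call the resulting domain $\Omega_\epsilon$.

For $\mu>0$ let $S_\epsilon=(\mu-\epsilon^{-1}\Delta)^{-1}$ on $L^2(\Omega_\epsilon)$, with Neumann conditions. For a function $h$ with chamber means $h_k$, solve
\begin{equation}\label{e:cell}
\mu m_kx_k+\sum_{l\text{ joined to }k}(x_k-x_l)=m_kh_k .
\end{equation}
Let $Sh$ equal $x_k$ on chamber $k$ and $0$ on the channels. The following reduction is of a known kind (\cite{HV,Mo}), and we prove the form we need.

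\begin{lemma}\label{l:res}
$\|S_\epsilon-S\|\to0$ as $\epsilon\to0$.
\end{lemma}

\begin{proof}
Let $\|h\|_2\le1$ and $z=S_\epsilon h$, with chamber means $z_k$. Then $\|z\|_2\le1/\mu$ and $\|\nabla z\|_2^2\le\epsilon/\mu$. By Poincar\'e's inequality, $z-z_k$ is $O(\epsilon^{1/2})$ in $H^1$ of chamber $k$. Its trace is therefore $O(\epsilon^{1/2})$ in $L^q$ for some $q>2$. By H\"older's inequality, the mean of $|z-z_k|^2$ over the mouth of a channel is $O(\epsilon^{1-2/q})$. Integrating along the channels then gives $\int z^2=O(\epsilon)$ over them.

Test the equation for $z$ with the function that is $1$ on chamber $k$, $0$ on the other chambers, and affine along the channels. Each adjacent channel contributes the difference of the means of $z$ over its two mouths, up to $o(1)$. So the $z_k$ satisfy \eqref{e:cell} up to $o(1)$, uniformly in $h$.
\end{proof}

\begin{lemma}\label{l:circ}
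A positive ring, or a negative ring with at least three species, has a weak kinetics with a stable pattern on a dilation of $\Omega_\epsilon$, for small $\epsilon$.
\end{lemma}

\begin{proof}
Let $h$ be the indicator of one of the chambers $a,b,c$, called the source. The solution of \eqref{e:cell} is positive and strictly decreases along every path leading away from the source. For those of $a,b,c$ that are not the source,
\[
x_a=\frac{x_o}{1+3\mu+\mu^2},\qquad x_b=\frac{x_o}{1+5\mu},\qquad x_c=\frac{x_o}{1+4\mu}.
\]
So the strict maximum is at the source, and the strict minimum is located as follows:
\[
\begin{array}{l|cccc}
\text{source}&a&b&c&b\\
\mu&3&1/2&3&3\\ \hline
\text{minimum}&b&c&a&a
\end{array}
\]
The first three columns form a cycle of odd length. This is what lets a negative ring close up.

Let the ring be $1\to\dots\to r\to1$. If it is negative, change signs so that exactly the edges $1\to2$, $2\to3$ and $r\to1$ are negative. Give species $1$ the source $a$, species $2$ the source $b$, and the others the source $c$. Take $\mu_2=1/2$ and all other $\mu_i=3$. If the ring is positive, let exactly $1\to2$ and $r\to1$ be negative. Give species $1$ the source $a$ and the others the source $b$, and take all $\mu_i=3$.

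Let $\bar u_i$ be the resulting functions $Sh$. The source of species $i$ is the chamber where $\bar u_{i-1}$ is smallest if the edge into $i$ is negative, and largest if it is positive. Hence there are $\rho>0$ and smooth monotone functions $\phi_i:\mathbb R\to[0,1]$, with the sign of that edge, such that $\phi_i=1$ within $\rho$ of this extreme value and $\phi_i=0$ within $\rho$ of the other chamber values. Put $f_i=-\mu_iu_i+\phi_i(u_{i-1})$.

Consider the continuous compact map $\Phi(u)_i=(\mu_i-\epsilon^{-1}\Delta)^{-1}\phi_i(u_{i-1})$ on $L^2$. If $\|u-\bar u\|_2\le\eta$, then $|u-\bar u|>\rho$ only on a set of measure at most $\eta^2/\rho^2$. So the chamber means of $\phi_i(u_{i-1})$ are within $O(\eta^2)$ of the indicator of the source. By Lemma \ref{l:res},
\[
\|\Phi(u)-\bar u\|_2\le C\eta^2+e_\epsilon,\qquad 0<e_\epsilon\to0 .
\]
Take $\eta=2e_\epsilon$. For small $\epsilon$, Schauder's theorem gives a fixed point $u$ with $\|u-\bar u\|_2\le\eta$. It is a bounded nonconstant solution of $\epsilon^{-1}\Delta u+F(u)=0$.

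The functions $\phi_i'(u_{i-1})$ are uniformly bounded. They vanish outside a set $X$, containing the channels, whose measure tends to $0$. For each $\mu=\mu_i$,
\[
\|1_XS_\epsilon^{1/2}\|^2=\|1_XS_\epsilon1_X\|\le\|S_\epsilon-S\|+C|X|\to0 .
\]
In other words, $\int_X|z|^2\le o(1)\int(\mu_i|z|^2+\epsilon^{-1}|\nabla z|^2)$ for all $z\in H^1$. An eigenfunction $W$ of $D(\epsilon^{-1}\Delta+F'(u))$ with eigenvalue $\lambda$ therefore satisfies
\[
\re\lambda\int D^{-1}W\cdot\overline W\le-\bigl(1-o(1)\bigr)\sum_i\int\bigl(\mu_i|W_i|^2+\epsilon^{-1}|\nabla W_i|^2\bigr)<0 .
\]
Finally, dilating the domain by $\epsilon^{1/2}$ turns $\epsilon^{-1}\Delta$ into $\Delta$.
\end{proof}

For $r=3$ and a negative ring, this is the network of the repressilator (\cite{EL}). We can now state the classification.

\begin{theorem}\label{t:all}
Fix $N\ge2$ and any positive diffusion coefficients. For a network the following are equivalent:
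\begin{enumerate}
\item It admits a stable pattern on some domain in $\mathbb R^N$.
\item One of its kinetics has two distinct bounded steady states on some domain in $\mathbb R^N$.
\item It has a positive circuit or a component with at least three species.
\end{enumerate}
\end{theorem}

\begin{proof}
If 3 fails, the network is a planar cascade, and Theorem \ref{t:cascade} excludes 1 and 2.

Assume 3. If there is a positive circuit, or a circuit with at least three species, then Lemmas \ref{l:circ} and \ref{l:ext} give a stable pattern. Otherwise some component has at least three species, and all its circuits are negative and of length two. It is then not a ring with shortcuts, so Theorem \ref{t:interval} and Remark \ref{r:cyl} give a stable pattern on a box. This proves 1. In both cases the kinetics has the form \eqref{e:form}, so it also has a constant steady state. This proves 2.
\end{proof}

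\begin{remark}
Two questions remain open. On an interval, Theorem \ref{t:interval} does not decide rings that have at least one shortcut and only negative circuits. Also, Theorem \ref{t:cascade} uses fixed signs. We do not know whether a planar system can have a pattern under the pointwise condition $f_yg_x\le0$ of \cite{Ka}, with $f_x,g_y<0$, when $f_y$ and $g_x$ change sign.
\end{remark}

\end{document}
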